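# AN UNTRUNCATED DAI–LIAO CONJUGATE GRADIENT METHOD WITH ADAPTIVE SCALING FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's convergence theorem for the three-term Dai–Liao method NDLCG on general functions truncates the direction, which gives up conjugacy, and yields only $\liminf\|g_k\|=0$. We remove the truncation by adapting one scalar weight $\tau$ and by safeguarding the acceleration step with a monotone search and an angle test. Every direction then satisfies the sufficient descent and Dai–Liao conjugacy conditions. Suppose that the objective is bounded below, that its gradient is uniformly continuous on the level set, and that this set meets each line in a bounded set. For a fixed angle threshold we prove $\lim\|g_k\|=0$, and a bound of $O(\varepsilon^{-2})$ iterations if the gradient is Lipschitz. If the level set is also bounded, $\tau$ remains $O(\varepsilon^{-2})$, and this order is sharp for our acceptance rule. Decreasing thresholds still give $\liminf\|g_k\|=0$ when their sum diverges. For Armijo constants at most $1/20$, this can fail whenever their sum is sufficiently small.

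**Keywords.** Conjugate gradient; nonconvex optimization; sufficient descent; conjugacy condition; global convergence; iteration complexity.

**AMS subject classifications.** 65K05; 90C26; 90C30.

## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. For iterates $x_k$ and search directions $d_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Dai and Liao [8] adapted the classical conjugacy relation to inexact line searches by requiring
$$d_{k+1}^Ty_k=-t_k\,g_{k+1}^Ts_k,\qquad t_k\ge0.\tag{1.2}$$
The choice of $t_k$ is still an active subject; see [3, 12].

A related line of work, begun by Perry [14] and continued in [2, 16], writes $d_{k+1}=-Q_{k+1}g_{k+1}$ with a low-rank update of the identity. Chen [6] started from the family
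$$Q_{k+1}=I-t_1\frac{s_ky_k^T-y_ks_k^T}{s_k^Ty_k}+t_2\frac{s_ks_k^T}{s_k^Ty_k}.\tag{1.3}$$
For $t_1=1$ and $t_2=\tau$ it gives
$$d_{k+1}=-g_{k+1}+a_kd_k+b_ky_k,\qquad a_k=\frac{g_{k+1}^T(y_k-\tau s_k)}{d_k^Ty_k},\qquad b_k=-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}.\tag{1.4}$$
The method NDLCG of [6] takes $\tau=1$. Assuming a bounded level set and a Lipschitz gradient, Theorem 3.1 of [6] gives $\lim\|g_k\|=0$ for uniformly convex functions. Theorem 3.2 of [6] treats general functions. It replaces $a_k$ by $\max\{a_k,0\}$, uses strong Wolfe steps, and concludes that $\liminf\|g_k\|=0$, without a rate. When the truncation is active, the descent and conjugacy identities of NDLCG no longer hold in general.

Some change to the method is necessary. After an exact line search, (1.4) is the Hestenes–Stiefel direction for every $\tau$, and this direction can fail on nonconvex functions. This was shown by Powell [15] and Dai [7], and recently for all Wolfe constants by Diao [9].

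The usual remedies are truncation [8, 10, 12], a modified vector $y_k$ [17], and restarts [5, 13]. Restarted methods can attain the bound $O(\varepsilon^{-2})$, which is the order of the lower bound for functions with Lipschitz gradient [4]. None of these remedies is designed to preserve (1.2). The closest precedent for our approach is the work of Grippo and Lucidi [11]. They kept the Polak–Ribière formula intact and let the line search test the next direction. Their argument uses short steps, which may violate the inequality $s_k^Ty_k>0$ needed here.

We keep (1.4) at every iteration. The observation behind the method is that, for large $\tau$, the numerator of $a_k$ changes sign near a minimizer along the search line. A bisection can therefore locate a step at which (1.4) is a good direction. Such a step has the effect of a restart, but it retains both identities. Compared with Theorem 3.2 of [6], we obtain the following.

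- The truncation and the Lipschitz condition are removed, and boundedness of the level set is weakened (Assumption B below). For a fixed angle threshold, the whole sequence $\|g_k\|$ tends to zero.
- If the gradient is Lipschitz, $O(\varepsilon^{-2})$ iterations give $\|g_k\|\le\varepsilon$. If the level set is also bounded, $\tau$ changes only $O(\log(1/\varepsilon))$ times.
- The angle thresholds $\eta_k$ may tend to zero. The condition $\sum\eta_k=\infty$ suffices for $\liminf\|g_k\|=0$, whereas the usual Zoutendijk argument needs $\sum\eta_k^2=\infty$.

We know of no earlier method that has the first two guarantees and satisfies (1.2) at every iteration. There are two costs: the safeguarded steps satisfy a weaker decrease condition than Armijo's, and $\tau$ may become large.

Section 2 describes the method. Section 3 analyzes it, first for uniformly convex functions and then for general functions. Section 4 gives two sharpness examples, and Section 5 concludes.

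## 2. A scaled Dai–Liao conjugate gradient method

We measure step-lengths along $u_k=d_k/\|d_k\|$ and put $c_k=-g_k^Tu_k$. Within iteration $k$, write $u=u_k$, $c=c_k$ and
$$\phi(\alpha)=f(x_k+\alpha u),\quad g(\alpha)=g(x_k+\alpha u),\quad y(\alpha)=g(\alpha)-g_k,\quad m(\alpha)=\phi'(\alpha)+c.$$
Thus $m(\alpha)=u^Ty(\alpha)$. If $m(\alpha)>0$, the direction (1.4) produced by the step $\alpha$ is
$$d(\alpha)=-g(\alpha)-\frac{\tau\alpha R(\alpha)}{m(\alpha)}\,u-\frac{\phi'(\alpha)}{m(\alpha)}\,y(\alpha),\qquad R(\alpha)=\phi'(\alpha)-\frac{g(\alpha)^Ty(\alpha)}{\tau\alpha}.\tag{2.1}$$

Fix $0<\rho<\sigma<1$ and a tolerance $\varepsilon\ge0$. A step $\alpha>0$ is called *$(\ell,\eta)$-acceptable* if
$$\phi(\alpha)\le\phi(0)-\tfrac12\rho c\ell,\tag{2.2}$$
and either $\|g(\alpha)\|\le\varepsilon$ or both of the following hold:
$$\phi'(\alpha)\ge-\sigma c,\tag{2.3}$$
$$-g(\alpha)^Td(\alpha)\ge\eta\,\|g(\alpha)\|\,\|d(\alpha)\|.\tag{2.4}$$

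**Algorithm 2.1 (SNDLCG)**

**Step 0.** Choose $x_0$, a weight $\tau=\tau_0\ge1$, and a nonincreasing sequence $\eta_k\in(0,1/2]$. Set $d_0=-g_0$ and $k=0$.

**Step 1.** If $\|g_k\|\le\varepsilon$, stop.

**Step 2.** Find any Wolfe step $\hat\alpha$, that is,
$$\phi(\hat\alpha)\le\phi(0)-\rho c\hat\alpha,\qquad \phi'(\hat\alpha)\ge-\sigma c.$$

**Step 3.** Put $\xi=c/m(\hat\alpha)$. Let $\alpha_k$ be the first of $\xi\hat\alpha$, $\hat\alpha$ that is $(\hat\alpha,\eta_{k+1})$-acceptable. If neither is, obtain $\alpha_k$ from Procedure 2.2.

**Step 4.** Set $x_{k+1}=x_k+\alpha_ku_k$. If $\|g_{k+1}\|>\varepsilon$, set $d_{k+1}=d(\alpha_k)$. Increase $k$ and return to Step 1.

**Procedure 2.2**

**P1.** Let $\ell$ be the first of $\hat\alpha/2,\hat\alpha/4,\dots$ with $\phi(\ell)\le\phi(0)-\rho c\ell$ and $\phi'(\ell)<-\sigma c$. Let $\bar\alpha$ be the first of $2\ell,4\ell,\dots$ with $\phi(\bar\alpha)>\phi(0)$. Put
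$$\zeta=\frac{\rho c\ell}{2\bar\alpha},\qquad \psi(\alpha)=\phi(\alpha)-\zeta\alpha.$$

**P2.** While the inequality
$$2\max\{\|g(\alpha)\|,\|y(\alpha)\|\}\,\|y(\alpha)\|\le\tau\zeta\alpha\tag{2.5}$$
fails at $\alpha=\ell$, double $\tau$. Then set $[\alpha^-,\alpha^+]=[\ell,\bar\alpha]$.

**P3.** Put $\alpha=(\alpha^-+\alpha^+)/2$. If $\psi(\alpha)>\psi(\alpha^-)$, set $\alpha^+=\alpha$ and repeat P3.

**P4.** If $\alpha$ is $(\ell,\eta_0)$-acceptable, return it. Otherwise, if (2.5) fails at $\alpha$, double $\tau$ and go to P2. Otherwise set $\alpha^-=\alpha$ if $R(\alpha)<0$ and $\alpha^+=\alpha$ if $R(\alpha)\ge0$, and go to P3.

**Remark 2.1.** The factor $\xi$ is Andrei's acceleration [1], which is also used in [6]. We test the accelerated step because it need not inherit the Wolfe inequalities. The bracketing in P3 and P4 is of the kind used in [12], with $R$ in place of $\phi'$.

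**Remark 2.2.** Up to a positive factor, (1.4) is the NDLCG direction for the objective $f/\tau$. Doubling $\tau$ therefore amounts to halving the objective.

## 3. Convergence analysis

Let $\Omega=\{x:f(x)\le f_0\}$ and $f^*=\inf f$. The first assumption below is that of [6].

**Assumption A.** The set $\Omega$ is bounded, and $g$ is $L$-Lipschitz on a neighborhood of $\Omega$.

**Assumption B.** We have $f^*>-\infty$, the gradient is uniformly continuous on $\Omega$, and $\Omega$ meets each line in a bounded set.

Assumption B holds for every continuously differentiable $f$ with $\Omega$ bounded. In particular it follows from Assumption A. It is in force throughout this section, and it guarantees that Wolfe steps exist. We often omit the argument $\alpha$.

**Lemma 3.1.** *If (2.3) holds, then $m\ge(1-\sigma)c>0$ and*
$$g^Td=-\|g\|^2-\frac{\tau\alpha(\phi')^2}{m}\le-\|g\|^2,\qquad \|d\|\le\|g\|\,\frac{3\|y\|+\tau\alpha}{m}.\tag{3.1}$$

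*Proof.* The bound on $m$ restates (2.3). By (2.1),
$$g^Td=-\|g\|^2+\frac{(g^Ty-\tau\alpha\phi')\phi'}{m}-\frac{\phi'\,g^Ty}{m},$$
which gives the identity. The norm bound follows from $|\phi'|\le\|g\|$ and $m\le\|y\|$. □

**Lemma 3.2.** *Every direction $d_{k+1}$ satisfies (1.2) with $t_k=\tau+\|y_k\|^2/s_k^Ty_k>0$.*

*Proof.* By (2.1), $d^Ty=-\tau\alpha\phi'-\phi'\|y\|^2/m$. Now use $g_{k+1}^Ts_k=\alpha\phi'$ and $s_k^Ty_k=\alpha m$. □

These identities extend Lemmas 3.1 and 3.2 of [6]. The next lemma is the main step.

**Lemma 3.3.** *If $\varepsilon>0$, Procedure 2.2 terminates. If $\varepsilon=0$, it either terminates or its trial points converge to a stationary point of $f$.*

*Proof.* The first search in P1 ends because $\phi'(0)=-c<0$, and the second ends by Assumption B. Since $\bar\alpha\ge2\ell$, we have $\zeta\le\rho c/4$. Also
$$\psi(\bar\alpha)>\phi(0)-\tfrac12\rho c\ell>\psi(\ell).$$
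Every $\alpha\in[\ell,\bar\alpha]$ with $\psi(\alpha)\le\psi(\ell)$ satisfies (2.2), because $\phi(\alpha)\le\phi(\ell)+\zeta\bar\alpha$.

By continuity, (2.5) holds on all of $[\ell,\bar\alpha]$ once $\tau$ is large. Hence there are finitely many doublings. Call the work done after P2 with one fixed value of $\tau$ a *pass*.

Wherever (2.5) holds, we have
$$|R-\phi'|\le\zeta/2.\tag{3.2}$$
In particular $R(\ell)<0$. The updates in P3 and P4 preserve the following two properties:

1. Inequality (2.5) holds at $\alpha^-$, $R(\alpha^-)<0$, and $\psi(\alpha^-)\le\psi(\ell)$.
2. Either $\psi(\alpha^+)>\psi(\alpha^-)$ or $R(\alpha^+)\ge0$.

Let $\varepsilon>0$. We claim that the pass ends at the next trial once the oscillations of $\phi'$ and $R$ on $[\alpha^-,\alpha^+]$ are at most
$$\delta=\min\Big\{\frac\zeta2,\ \frac{c\,\varepsilon}{4\tau\bar\alpha}\Big\}.\tag{3.3}$$

Property 1 and (3.2) give $\psi'(\alpha^-)<-\zeta/2$. Thus $\psi$ decreases on the whole bracket. Property 2 then gives $R(\alpha^+)\ge0$, so $|R|\le\delta$ on the bracket. The midpoint $\alpha$ reaches P4 and satisfies (2.2). If $\|g\|\le\varepsilon$ or (2.5) fails there, the pass ends.

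Otherwise (3.2) gives $|\phi'|\le\zeta$. Hence (2.3) holds and $m\ge3c/4\ge3\zeta$. Since $\|y\|\ge m$, inequality (2.5) gives $\|y\|\le\tau\alpha/6$. Therefore
$$\tau\alpha|R|\le\frac{c\|g\|}{4},\qquad |\phi'|\,\|y\|\le|R|\,\|y\|+\frac{\|g\|\,\|y\|^2}{\tau\alpha}\le\frac{c\|g\|}{24}+\frac{\zeta\|g\|}{2}\le\frac{c\|g\|}{6}.\tag{3.4}$$
By (2.1), $\|d\|\le(1+\frac13+\frac29)\|g\|<2\|g\|$. Together with (3.1), this proves (2.4) for every $\eta\le1/2$. So $\alpha$ is acceptable, and the claim follows.

The brackets halve in length, and $\phi'$ and $R$ are continuous. Hence each pass is finite.

If $\varepsilon=0$ and a pass is infinite, its brackets shrink to a point $\alpha^*$. If $g(\alpha^*)\ne0$, the argument above, with $\|g(\alpha^*)\|/2$ in place of $\varepsilon$ in (3.3), would end the pass. Hence $g(\alpha^*)=0$. □

Let $\ell_k$ be the number $\ell$ of P1 if the procedure is called at iteration $k$, and let $\ell_k=\hat\alpha$ otherwise.

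**Lemma 3.4.** *If SNDLCG generates an infinite sequence, then $c_k\to0$. If $g$ is $L$-Lipschitz on $\Omega$, then at each iteration*
$$\ell_k\ge\frac{(1-\sigma)c_k}{2L},\qquad f_k-f_{k+1}\ge\frac{\rho(1-\sigma)}{4L}\,c_k^2.\tag{3.5}$$

*Proof.* Let $\alpha'$ be the least positive number with $\phi'(\alpha')=-\sigma c$. Then $\alpha'\le\hat\alpha$. If the procedure is called, then either $\phi'(2\ell)\ge-\sigma c$ or $\phi(2\ell)>\phi(0)-2\rho c\ell$. In the latter case the mean value theorem gives a point of $(0,2\ell)$ with $\phi'>-\sigma c$. Thus $\alpha'\le2\ell_k$ in every case.

Since $\phi$ decreases on $[0,\alpha']$, the point $x_k+\alpha'u$ lies in $\Omega$. Moreover,
$$\|g(\alpha')-g_k\|\ge(1-\sigma)c_k.$$
Together with (2.2), this proves (3.5) in the Lipschitz case.

In general, if $c_k$ is bounded away from zero along a subsequence, uniform continuity bounds $\ell_k$ away from zero along it. Then (2.2) contradicts $f^*>-\infty$. □

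**Lemma 3.5.** *Suppose that Assumption A holds, and let $D_k$ be the diameter of $\{x:f(x)\le f_k\}$. After any doubling at iteration $k$,*
$$\tau\le\frac{32L^3D_k^2}{\rho(1-\sigma)c_k^2}.\tag{3.6}$$

*Proof.* A doubling occurs only when (2.5) fails at a point with $\phi(\alpha)\le f_k$. The set $\{f\le f_k\}$ contains a minimizer of $f$. Hence $\|g\|,\|y\|\le LD_k$ at that point, and also $\|y\|\le L\alpha$. So $\tau<2L^2D_k/\zeta$ before the doubling.

Since $\phi(\bar\alpha/2)\le f_k$, we have $\bar\alpha\le2D_k$. By (3.5), $\zeta\ge\rho(1-\sigma)c_k^2/(8LD_k)$, and (3.6) follows. □

At every iteration that is started, (2.4) gives
$$c_k\ge\eta_k\|g_k\|.\tag{3.7}$$

We first consider uniformly convex functions. We also allow the wider class of functions having a minimizer $x^*$ such that, for some $\mu>0$,
$$\|g(x)\|^2\ge2\mu\,(f(x)-f^*)\ge\mu^2\|x-x^*\|^2\qquad(x\in\Omega).\tag{3.8}$$

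**Theorem 3.1.** *Suppose that Assumption A holds and $\eta_k\equiv\eta$.*

*(i) If $f$ is uniformly convex with modulus $\mu$, $\tau_0=1$ and $\eta\le\mu/(3L+1)$, then Procedure 2.2 is never called. All directions are then those of NDLCG.*

*(ii) If (3.8) holds, then for every $\eta\in(0,1/2]$,*
$$f_{k+1}-f^*\le\Big(1-\frac{\rho(1-\sigma)\eta^2\mu}{2L}\Big)(f_k-f^*),\qquad \tau\le\max\Big\{\tau_0,\ \frac{128L^3}{\rho(1-\sigma)\eta^2\mu^2}\Big\}.$$

*Proof.* In case (i), the Wolfe step satisfies $m\ge\mu\hat\alpha$ and $\|y\|\le L\hat\alpha$. By (3.1) it satisfies (2.4), so it is acceptable.

In case (ii), the rate follows from (3.5), (3.7) and (3.8). Condition (3.8) also gives $D_k\le2\|g_k\|/\mu$. Inserting this and (3.7) in (3.6) bounds $\tau$. □

We now turn to general functions.

**Theorem 3.2.** *Suppose that Assumption B holds and $\eta_k\equiv\eta$. Every direction of SNDLCG satisfies $g_k^Td_k\le-\|g_k\|^2$, every direction after the first satisfies (1.2), and $f_k$ decreases strictly. Moreover:*

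*(i) If $\varepsilon=0$ and the sequence of iterates is infinite, then*
$$\lim_{k\to\infty}\|g_k\|=0.$$

*(ii) If $\varepsilon>0$ and $g$ is $L$-Lipschitz on $\Omega$, the algorithm stops after at most*
$$\frac{4L\,(f_0-f^*)}{\rho(1-\sigma)\eta^2\,\varepsilon^2}$$
*iterations.*

*(iii) If $\varepsilon>0$, Assumption A holds and $D=\operatorname{diam}\Omega$, then*
$$\tau\le\max\{\tau_0,\tau_\varepsilon\},\qquad \tau_\varepsilon=\frac{32L^3D^2}{\rho(1-\sigma)\eta^2\varepsilon^2}.$$
*Hence $\tau$ is doubled $O(\log(1/\varepsilon))$ times, and never if $\tau_0\ge\tau_\varepsilon$. Apart from the Wolfe searches of Step 2, the run uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of $f$ and $g$, with constants independent of $n$.*

*Proof.* The opening assertions follow from Lemmas 3.1 and 3.2 and from (2.2). Part (i) follows from Lemma 3.4 and (3.7). Part (ii) follows by summing (3.5) with $c_k>\eta\varepsilon$. The bound on $\tau$ follows from Lemma 3.5.

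It remains to count evaluations. We have $\hat\alpha\le D$, $\bar\alpha\le2D$ and $\ell\ge(1-\sigma)\eta\varepsilon/(2L)$. So P1 takes $O(\log(1/\varepsilon))$ trials.

The point $\alpha^-$ satisfies (2.2), and $\|g\|\le LD$ on $\Omega$. Consequently a bracket shorter than $\rho c\ell/(2LD)$ corresponds to a segment in $\Omega$. On such a bracket, $\phi'$ is $L$-Lipschitz. The function $g^Ty$ is $2L^2D$-Lipschitz there and satisfies $|g^Ty|\le L^2D\alpha$. Since $\tau\ge1$, the function $R$ is $(L+3L^2D/\ell)$-Lipschitz.

Both this constant and the reciprocal of (3.3) are bounded by polynomials in $1/\varepsilon$. By the claim in Lemma 3.3, each pass takes $O(\log(1/\varepsilon))$ trials. The number of passes is at most the number of iterations plus the number of doublings. □

By Remark 2.2, the choice $\tau_0\ge\tau_\varepsilon$ gives a statement about Chen's own formula. Under Assumption A, the untruncated NDLCG directions for $f/\tau_0$, combined with our step rule, reach $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

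**Remark 3.1.** Theorem 3.2 also covers the original two-term Dai–Liao method, for which $b_k=0$ and $t_k=\tau$. Add $-g^Td\ge\frac12\|g\|^2$ to the test (2.4); the descent constant then becomes $1/2$. The first inequality of (3.4) gives $\|d+g\|\le\|g\|/3$, so Lemma 3.3 remains valid. The rest of the proof is unchanged.

The angle test can be relaxed as the iteration proceeds. The next proof uses the fact that short steps improve the direction, which is the idea behind Property (∗) of Gilbert and Nocedal [10].

**Theorem 3.3.** *Suppose that Assumption B holds, $\varepsilon=0$ and $\sum\eta_k=\infty$. If the sequence of iterates is infinite, then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. A call of Procedure 2.2 at iteration $k$ gives $c_{k+1}\ge\eta_0\gamma$. Since $c_k\to0$, there are no calls from some index $K$ on, and $\tau$ is then constant.

For $k\ge K$ we have $\alpha_k\le\hat\alpha/(1-\sigma)$. Hence
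$$f_k-f_{k+1}\ge\tfrac12\rho(1-\sigma)c_k\alpha_k.$$
By uniform continuity, there is $\lambda>0$ such that $\alpha_k\le\lambda$ implies $3\|y_k\|+\tau\alpha_k\le(1-\sigma)\gamma/2$. For such a step, (3.1) gives $c_{k+1}\ge2c_k$. For every other step, $c_k\le C(f_k-f_{k+1})$ with $C=2/(\rho(1-\sigma)\lambda)$. In both cases,
$$c_k\le\tfrac12c_{k+1}+C(f_k-f_{k+1}).$$
Summing gives
$$\sum_{k=K}^Nc_k\le c_{N+1}+2C(f_0-f^*).$$
Thus $\sum c_k<\infty$, which contradicts (3.7). □

## 4. Two examples

The first example shows that the order of $\tau_\varepsilon$ cannot be lowered while the acceptance rule is kept.

**Proposition 4.1.** *Fix $\eta\in(0,1/2]$ and put $K=18/\eta$. For every small $\gamma>0$ there is a function on $\mathbb R^2$ satisfying Assumption A, with $L$ and $D$ bounded independently of $\gamma$ and with $\|g_0\|=\gamma$, that has the following property. If $\varepsilon=\gamma/2$ and $\tau\le1/(2(K+1)\gamma^2)$, then no first step is $(\ell,\eta)$-acceptable for any $\ell>0$.*

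*Proof.* Let $x_0=0$ and
$$f(X,Y)=\phi(X)+p(X)Y+Y^2/2,$$
where $p$ is a fixed smooth function of compact support with $p(X)=X$ on $[0,3]$. Let $\phi(0)=0$. Take $\phi'$ continuous and piecewise linear, with the values

- $-\gamma$ on $[0,K\gamma]$,
- $0$ on $[(K+1)\gamma,1]$,
- $(K+1)\gamma^2$ on $[1+(K+1)\gamma^2,3]$,

and with slope $1$ elsewhere. The bounds on $L$ and $D$ are uniform in $\gamma$. We have $u_0=(1,0)$, and $\phi>0$ on $[3,\infty)$.

For $0<\alpha<3$ we have $g(\alpha)=(\phi',\alpha)$, so $\|g(\alpha)\|>\varepsilon$. An acceptable step must therefore satisfy (2.3), which forces $K\gamma<\alpha<3$. On this interval,
$$|\phi'|\le\gamma,\qquad m\le2\gamma,\qquad \alpha\le\|g\|\le2\alpha.$$
The first component of $d(\alpha)$ is $-\phi'+\alpha(\alpha-\tau\phi')/m$.

If $\phi'\le0$, this component is at least $(\alpha^2+\tau\alpha|\phi'|)/m$. If $\phi'>0$, then $\alpha\ge1$ and $\tau\phi'\le1/2$, so the component is at least $\alpha^2/(4m)$. In both cases the identity in (3.1) gives
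$$\frac{-g^Td}{\|g\|\,\|d\|}\le\frac{4m\|g\|}{\alpha^2}+\frac{2|\phi'|}{\|g\|}\le\frac{18\gamma}{\alpha}<\eta.$$
Thus (2.4) fails. □

The second example shows that the condition $\sum\eta_k=\infty$ in Theorem 3.3 is sharp. As in [7, 15], the iterates move back and forth near a line. The new feature is that the angles can decay as slowly as summability permits.

**Theorem 4.2.** *Let $\rho\le1/20$ and $\varepsilon=0$. There is an absolute constant $\delta_*>0$ with the following property. If the nonincreasing positive sequence $\eta_k$ satisfies $\sum\eta_k\le\delta_*$, then there are a function on $\mathbb R^3$ satisfying Assumption A and a run of SNDLCG with $\|g_k\|\ge1$ for all $k\ge1$.*

*Proof.* **The points.** For $\kappa>1$ put
$$\nu=\frac2{\kappa+1},\qquad \lambda=\frac\nu\kappa,\qquad r=\frac{2(\kappa^2+1)}{\kappa(\kappa^2-1)}.$$
The function $r$ is decreasing and equals $1$ at a point $\kappa_*\in(2.65,2.66)$. Put $T_0=-(\kappa_*+5)/2$.

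We construct $x_k=(X_k,Y_k,Z_k)$ in blocks of three indices. A block has parameters $(\kappa,T_1,T_2)$, a sign $e=\pm1$ and a scale $A>0$. On its three indices we set
$$(X_k)=e\,(T_0,T_1,T_2),\qquad (q_k)=(1,-1,\kappa),\qquad (\omega_k)=eA\,(1,1,\lambda).$$
The next block has sign $-e$ and scale $rA$. With $P_k=(0,q_k,1)$, direct substitution gives
$$\omega_k\|P_k\|^2=\omega_{k+1}P_{k+1}^T(P_{k+1}-P_k).\tag{4.1}$$
Define $v_k=(1,w_k)$, with $w_k\in\mathbb R^2$, and the points $x_k$ by
$$v_k=v_{k-1}-\omega_kP_k,\qquad x_{k+1}=x_k+(X_{k+1}-X_k)v_k.$$
The *state* of a block starting at index $k$ is $(w_{k-1}/(eA),\,Y_k/A)$. Put $F_k=Z_k+q_kY_k$.

A *neutral* block has
$$\kappa=\kappa_*,\qquad T_1=-\frac{\kappa_*+3}{2},\qquad T_2=\frac{\kappa_*+1}{2}.$$
Its three steps change $X$ by $e$, $e(\kappa+2)$ and $2e$. Start it from the state $(w_*,\frac12)$, where $w_*=(\frac\nu2,1+\frac\lambda2)$. The vectors $w_k/(eA)$ are then
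$$(\tfrac\nu2-1,\tfrac\lambda2),\qquad(\tfrac\nu2,\tfrac\lambda2-1),\qquad(-\tfrac\nu2,-1-\tfrac\lambda2).$$
The values $Y_k/A$ are $\frac12$, $\frac{\nu-1}2$, $\frac12+\nu$, and the next state is again $(w_*,\frac12)$.

The three decreases $(F_k-F_{k+1})/A$ are
$$\frac{\nu-\lambda}2,\qquad \frac{\kappa+1}2-\lambda,\qquad \frac{\kappa+3}2+\lambda+\kappa\nu.$$
The corresponding values of $|\omega_k|\,\|P_k\|^2|X_{k+1}-X_k|/A$ are $2$, $2(\kappa+2)$ and $2(\kappa-1)$. Each of the three ratios exceeds $0.08$.

More generally, a neutral block maps the state $(w_*+h,Y)$ to $(w_*-h,\,Y+(\kappa_*+5)h_1)$. Two consecutive neutral blocks therefore restore any state.

A *contracting* block has $\kappa=\kappa'$ slightly above $\kappa_*$. Denote its constants by $\nu',\lambda',r'$, so that $r'<1$, and put
$$w'=\frac{(\nu',\,2+\lambda')}{1+r'},\qquad T_2'=T_2+\kappa'-\kappa_*.$$
The block reproduces the slope $w'$. Its final value of $Y/A$ is affine in $T_1'$ with coefficient $-1$. So there is a unique $T_1'$ for which it reproduces the state $(w',\frac12)$.

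As $\kappa'\downarrow\kappa_*$, all these data tend to the neutral ones. Fix $\kappa'$ so close to $\kappa_*$ that $r'\lambda'\ge1/6$ and
$$F_k-F_{k+1}\ge0.07\,|\omega_k|\,\|P_k\|^2\,|X_{k+1}-X_k|\tag{4.2}$$
holds throughout any pair of neutral blocks, or pair of contracting blocks, started from $(w',\frac12)$.

We concatenate such pairs, starting with $e=1$, $Z_0=0$ and the state $(w',\frac12)$. Let $A_j$ be the initial scale of pair $j$, with $A_0=6\eta_0$. Pair $j$ is contracting if $r'^2A_j\ge6\eta_{6j+6}$, and neutral otherwise. By induction $A_j\ge6\eta_{6j}$, and hence
$$|\omega_k|\ge\eta_k.\tag{4.3}$$

The scales of the contracting pairs form a geometric sequence, while each neutral pair has $A_j<6r'^{-2}\eta_{6j+6}$. Thus $\sum|\omega_k|=O(\delta_*)$. Here and below the implied constants are absolute. The points $x_k$ are bounded, and $w_k,Y_k=O(|\omega_k|)$. Consecutive values of $|\omega_k|$ are comparable, and $|\omega_j|=O(|\omega_k|)$ for $j\ge k$.

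**The gradients.** For $k\ge1$, let $n_k$ be the projection of $P_k$ onto $v_{k-1}^\perp$. Then $n_k=P_k+O(|\omega_k|)$, and $n_k^TP_j=P_k^TP_j+O(\omega_k^2)$ for $j=k,k+1$. Using $n_k^Tv_{k-1}=0$ and (4.1), we get
$$n_k^Tv_k=-\omega_k\|P_k\|^2(1+O(\omega_k^2)),\qquad n_k^Tv_{k+1}=-\omega_{k+1}\|P_{k+1}\|^2(1+O(\omega_k^2)).$$
For small $\delta_*$ we may therefore define
$$G_k=\prod_{j\ge k}\frac{n_{j+1}^Tv_{j+1}}{n_j^Tv_{j+1}}=1+O(|\omega_k|),\qquad g_k=G_kn_k\quad(k\ge1).$$
Also put $g_0=(g_1^Tv_1/v_0^Tv_1)\,v_0$, which is a negative multiple of $s_0$. For all $k\ge0$ these definitions give
$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0,\qquad g_{k+1}\in\operatorname{span}\{s_k,s_{k+1}\},$$
$$g_k^Ts_k=-|\omega_k|\,\|P_k\|^2\,|X_{k+1}-X_k|\,(1+O(\delta_*)).\tag{4.4}$$

Suppose that $d_k$ is a positive multiple of $s_k$. The direction (1.4) then lies in $\operatorname{span}\{s_k,s_{k+1}\}$, is orthogonal to $y_k$, and is a descent direction. The same three statements hold for $s_{k+1}$. Since $s_k^Ty_k>0$, they determine a unique ray. By induction, $d_k$ is a positive multiple of $s_k$ for every $k$.

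**The function.** Choose a smooth even function $q$ of compact support with
$$q(T_0)=1,\qquad q(T_1)=q(T_1')=-1,\qquad q(T_2)=\kappa_*,\qquad q(T_2')=\kappa'.$$
Put $F(X,Y,Z)=Z+q(X)Y$. Then $F(x_k)=F_k$, and $E_k=g_k-\nabla F(x_k)$ is $O(|\omega_k|)$ for $k\ge1$.

By (4.2) and the local Lipschitz continuity of $F$, the balls with centers $x_k$ and radii $\varrho_k$ are disjoint, where $\varrho_k$ is a small fixed multiple of $|\omega_k|$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For large $M$, set
$$f(x)=F(x)+\sum_kE_k^T(x-x_k)\,\chi\Big(\frac{x-x_k}{\varrho_k}\Big)+\max\{\|x\|^2-M,0\}^2.$$
The series converges in $C^1$. Its terms have disjoint supports and uniformly bounded Hessians. Hence $f$ is coercive and has a locally Lipschitz gradient, so Assumption A holds. Moreover $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$.

For small $\delta_*$, (4.2) and (4.4) show that $\hat\alpha=\|s_k\|$ is a Wolfe step. It has $\phi'(\hat\alpha)=0$, so $\xi=1$. For $k\ge1$, (4.3) and $\|P_k\|\ge\sqrt2$ give
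$$\frac{c_k}{\|g_k\|}=|\omega_k|\,\|P_k\|\,(1+O(\delta_*))\ge\eta_k,\qquad \|g_k\|\ge1.$$
Every step is therefore accepted in Step 3. □

## 5. Conclusions

The truncation in Chen's theorem can be replaced by an adaptive scaling and a monotone choice of step, with sufficient descent and Dai–Liao conjugacy holding at every iteration. Under Assumption B and a fixed angle threshold, the gradients converge to zero. With a Lipschitz gradient, $O(\varepsilon^{-2})$ iterations suffice. The two examples show that the growth of the weight and the condition on the thresholds are sharp for this scheme.

The results are theoretical, and we have not tested the method numerically. It remains to be seen whether a monotone step rule can give the same iteration bound on general functions with $\tau$ independent of $\varepsilon$. By Proposition 4.1, such a rule could not enforce (2.3) together with a fixed angle threshold at every iteration.
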